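\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bG}{\mathbb G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ad}{\operatorname{ad}}

\title{The optimal radius in the Chow--Rashevski\u\i\ Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $s\ge\mu\ge2$ and $M\ge2$ be integers. Consider vector fields on a ball of $\bR^M$ with $C^s$ norms at most $1$, and assume that $M$ fixed iterated Lie brackets of length at most $\mu$ have determinant at least $C_0$ on the whole ball. We prove that $8M$ flows join the centre to all points within a distance of order $C_0^{\theta}$, where $\theta=\max\{1,\frac{s+1}{2(s-\mu+1)}\}$. Examples show that no smaller exponent is possible with a bounded number of flows, and that no uniform radius exists for $s=\mu-1$. For $s=\mu+3$ this replaces the exponent $\mu+2$ of Giannotti, Spiro and Zoppello by the optimal one, $\max\{1,\frac{\mu+4}{8}\}$. We also find, up to constant factors, the optimal radius for each duration $T\le1$, for an unlimited number of flows, and for a determinant bounded only at the centre.
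\end{abstract}

\maketitle

\section{Introduction}

In local form, the Chow--Rashevski\u\i\ Theorem \cite{Ch,Ra} says the following: {\it if some iterated Lie brackets $Y_1,\dots,Y_M$ of smooth vector fields $X_1,\dots,X_p$ on $\bR^M$ are independent at a point, then the flows of the $X_i$ carry that point onto a whole ball around it.} In order to pass to limits of distributions, one needs a radius for this ball that depends only on a few bounds on the data.

Giannotti, Spiro and Zoppello gave such a radius in \cite[Cor.~5.1]{GSZ}. They assume that the brackets have length at most $\mu$, that $|\det(Y_1,\dots,Y_M)|\ge C_0$ on a neighbourhood of the point, and that the $X_i$ are bounded in $C^{\mu+3}$. For small $C_0$, they show that the image of an explicit composition of flows contains a ball with radius of order $C_0^{\mu+2}$.

The remaining literature mostly treats the lower bound on the determinant as a fixed datum. The ball-box theorem of Nagel, Stein and Wainger \cite{NSW} gives a radius of order $T^\mu$ in time $T$, and Jean \cite{Je} described the balls of a given system uniformly in centre and radius. Bramanti, Brandolini and Pedroni \cite{BBP} and Montanari and Morbidelli \cite{MM} extended the ball-box estimates to finite smoothness. Their constants depend on a lower bound for determinants of brackets in a way that is not specified. The scaling charts of \cite{TW,St,SS} are uniform under bounds on the coefficients that express brackets in terms of other brackets, and such bounds are not part of the present hypotheses. Versions of the theorem for still rougher fields are in \cite{FR,FGR,KST}. We know of no earlier determination of the optimal dependence on $C_0$.

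In this paper we determine it for every integer order of smoothness. Let $M\ge2$ and $s\ge\mu\ge2$, assume the above bound on the determinant, and let the $C^s$ norms of the $X_i$ be at most $1$. We show that, {\it up to constant factors, the largest radius that can be guaranteed in time $T\le1$ is
$$\min\Big\{C_0T^\mu,\ C_0^{\frac{s+1}{2(s-\mu+1)}}\Big\}\qquad\text{or}\qquad\min\Big\{C_0T^\mu,\ T\,C_0^{\frac{s}{2(s-\mu+1)}}\Big\},$$
according to whether the number of flows is a fixed integer $\ge8M$ or is unlimited.} Thus the radius in unit time is linear in $C_0$ exactly when $s\ge2\mu-1$, respectively $s\ge2\mu-2$. For $s=\mu-1$ the brackets are still bounded, but no radius can be guaranteed.

The factor $2$ in the denominators is the main point. It disappears if the determinant is bounded only at the centre, and the exponents are then those that a Taylor expansion suggests. It also disappears if the frame $(Y_j)$ may change from point to point, as in \cite{BBP,MM}. So it comes from the hypothesis made in \cite{GSZ}, that {\it one} determinant stays away from zero. The reason is as follows. If the reachable set is thin, a bracket can have a sizeable component across it only by oscillating. The determinant can then keep its sign only if the corresponding cofactor oscillates too, and both oscillations are paid for by the bound on the $C^s$ norm.

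The proof uses several known devices. We approximate by Taylor polynomials as in \cite{BBP}, and we use the finite generation of modules of brackets, an idea going back at least to Lobry \cite{Lo}. Our chart is built by the differential equation method of Tao and Wright \cite{TW} and Street \cite{St}. We also use Krener's construction of submanifolds by successive flows \cite{Kr}, and a quadratic mollification estimate in the spirit of \cite{CET}. The new steps are the choice of a scale at which only one direction is missing, and an integration by parts on an almost invariant hypersurface at that scale.

The paper is organised as follows. Notation is fixed in \S\ref{s2} and the two theorems are stated in \S\ref{s3}. The estimates for the radius are proved in \S\ref{s4}, and the examples that show their optimality are given in \S\ref{s5}. In \S\ref{s6} we compare the outcome with \cite{GSZ}.

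\section{Paths and reachable balls}\label{s2}

\subsection{Systems of vector fields}
Let $B_r\subset\bR^M$ be the open Euclidean ball of radius $r$ centred at $0$. A {\it system} is a tuple $X=(X_1,\dots,X_p)$ of vector fields. For a word $I=(i_1,\dots,i_n)$ of length $|I|=n$ we put
$$X_I=[X_{i_1},[X_{i_2},\dots,[X_{i_{n-1}},X_{i_n}]\dots]].$$
An {\it $X$-path} is a concatenation of finitely many integral arcs of the fields $\pm X_i$. Its {\it duration} is the total time spent on its arcs.

\begin{definition}
Let $X$ be a system on $B_2$, $T\in(0,1]$ and $A\in\bN\cup\{\infty\}$. We denote by $R_A(T)$ the supremum of the radii $r\ge0$ such that each point of $B_r$ is the endpoint of an $X$-path from $0$ with at most $A$ arcs and duration at most $T$.
\end{definition}

\subsection{Conventions on constants}
Throughout, $M\ge2$, $\mu\ge2$, $p$ and $s$ are positive integers, and
$$k:=s-\mu+1 .$$
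Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$, $O(\cdot)$ and the word ``bounded'', depend only on $M,p,\mu,s$. A map is {\it smoothly bounded} if it is bounded in every $C^j$, by a constant that may also depend on $j$.

We use the following standard facts. The short time flow of a field bounded in $C^s$ is bounded in $C^s$, jointly in time and space. Such bounds pass to compositions and, when the Jacobian is bounded below, to local inverses, on balls of radius bounded below. By Gronwall's Lemma, a composition of {\it any} number of flows of fields bounded in $C^1$, with bounded total duration, has bounded Lipschitz constant.

\section{The optimal radius}\label{s3}

We consider systems $X$ of class $C^s$ on $B_2$ such that
\begin{equation}\label{N}
\|X_i\|_{C^s(B_2)}\le1,\qquad 1\le i\le p,
\end{equation}
together with a fixed frame $Y_j=X_{I_j}$, $1\le j\le M$, of brackets with $|I_j|\le\mu$. We put $\Delta=\det(Y_1,\dots,Y_M)$. For $C_0>0$, we consider a uniform and a pointwise hypothesis:
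$$\text{(U)}\quad|\Delta|\ge C_0\ \text{ on }B_2,\qquad\qquad\text{(P)}\quad|\Delta(0)|\ge C_0 .$$
When $s\ge\mu$, the $Y_j$ are bounded in $C^k$ and each hypothesis implies $C_0\lesssim1$.

\begin{theo}\label{main}
Let $s\ge\mu$ and assume \eqref{N} and {\rm(U)}. For all $T\in(0,1]$,
\begin{align}
R_{8M}(T)&\ge c\,\min\big\{C_0T^\mu,\ C_0^{\frac{s+1}{2k}}\big\},\label{arcs}\\
R_\infty(T)&\ge c\,\min\big\{C_0T^\mu,\ T\,C_0^{\frac{s}{2k}}\big\}.\label{time}
\end{align}
If {\rm(U)} is replaced by {\rm(P)}, the same inequalities hold with $k$ in place of $2k$.
\end{theo}

\begin{theo}\label{sharp}
Let $p=M+1$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=22pt]
\item Let $s\ge\mu$. For all $C_0\in(0,c]$, $T\in(0,1]$ and $A\in\bN\cup\{\infty\}$, there are a $C^\infty$ system and a frame satisfying \eqref{N}, {\rm(U)} and
\begin{align*}
R_A(T)&\le CA\,\min\big\{C_0T^\mu,\ C_0^{\frac{s+1}{2k}}\big\}&&\text{if }A<\infty,\\
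R_\infty(T)&\le C\,\min\big\{C_0T^\mu,\ T\,C_0^{\frac{s}{2k}}\big\}&&\text{if }A=\infty .
\end{align*}
The same is true with {\rm(P)} in place of {\rm(U)} and $k$ in place of $2k$.
\item Let $s=\mu-1$. For some fixed $C_0>0$, there are $C^\infty$ systems and frames satisfying \eqref{N} and {\rm(U)} with $R_\infty(1)$ arbitrarily small.
\end{enumerate}
Moreover, in a suitable dimension $M=M(\mu)$, the examples satisfying {\rm(U)} can instead be taken with $p=3$, spanning an equiregular distribution of rank $3$ and step exactly $\mu$, with a frame adapted to its flag.
\end{theo}

\section{Proof of Theorem \ref{main}}\label{s4}

In this section $s\ge\mu$, so that $k\ge1$ and $s\ge2$. We work around a point $y\in B_1$ at which $|\Delta(y)|\ge C_0$. After a translation we may assume that $y=0$ and that the fields are defined on $B_1$.

\subsection{Two lemmas on polynomial approximations}
Consider $p+M$ polynomial vector fields of degree at most $s-1$ whose coefficients are indeterminates $\alpha$. Their iterated brackets generate a submodule of $\bR[\alpha,x]^M$. By Hilbert's Basis Theorem, this is generated by the brackets of length at most $L$, for some $L\ge s$ depending only on $M,p,s$. Now specialise $\alpha$ to bounded real values, and let $W_1,\dots,W_\nu$ be the brackets of length at most $L$. The Jacobi identity gives
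\begin{equation}\label{struct}
[W_a,W_b]=\sum_e c_{ab}^e\,W_e,\qquad\text{with }c_{ab}^e\text{ smoothly bounded on }B_1 .
\end{equation}

For $0<\ell\le1$, let $X_i^\ell(x)=X_i(\ell x)$ and let $P_i^\ell$ be the Taylor polynomial of $X_i^\ell$ of degree $s-1$ at $0$. Then
\begin{equation}\label{taylor}
\|X_i^\ell-P_i^\ell\|_{C^s(B_1)}\lesssim\ell^s,\qquad X_I^\ell(x)=\ell^{|I|-1}X_I(\ell x)\quad(|I|\le s).
\end{equation}
Let $\cL$ be the matrix with columns $P_I^\ell(0)$, $|I|\le L$. Its singular values $\sigma_1\ge\dots\ge\sigma_M$ depend continuously on $\ell$. The vectors $\ell^{|I_j|-1}Y_j(0)$ are among the columns, and a bounded matrix with determinant at least $C_0$ in modulus has least singular value $\gtrsim C_0$. Hence
\begin{equation}\label{sigma}
\sigma_M\gtrsim C_0\,\ell^{\mu-1}.
\end{equation}

The first lemma gives a chart adapted to the $P_i^\ell$, in which directions thinner than a threshold $\eta$ are given the thickness $\eta$.

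\begin{lem}\label{chart}
There is a constant $r_0>0$ with the following property. Let $\ell,\eta\in(0,1]$, $D_j=\max\{\sigma_j,\eta\}$ and $D=\diag(D_1,\dots,D_M)$. There is a local diffeomorphism $\Psi:\overline B_{r_0}\to B_1$ with $\Psi(0)=0$ and
$$d\Psi=G\,D\,\Gamma,\qquad\Gamma(0)=\operatorname{Id},$$
where $\Psi$ and the matrix valued maps $G^{\pm1},\Gamma^{\pm1}$ are smoothly bounded. Moreover:
\begin{enumerate}[label={\rm(\arabic*)},leftmargin=22pt]
\item The fields $\widehat P_i=\Psi^*P_i^\ell$ are smoothly bounded. If $\sigma_d\ge\eta$, the first $d$ rows of the matrix with columns $\widehat P_I(0)$, $|I|\le L$, are orthonormal.
\item The fields $Z_i=\Psi^*X_i^\ell$ satisfy $\|Z_i-\widehat P_i\|_{C^s}\lesssim\ell^s/\eta$.
\item $\Psi(B_h)\supset B_{cD_Mh}$ for $0<h\le r_0$.
\end{enumerate}
\end{lem}

\begin{proof}
We apply \eqref{struct} to the fields $P_1^\ell,\dots,P_p^\ell,\eta\p_1,\dots,\eta\p_M$. Write $\cL=O\diag(\sigma_j)N$, where $O$ is orthogonal and $N$ has orthonormal rows, and put $E=OD$. The vectors $E^{-1}W_a(0)$ are bounded. Indeed, either $W_a(0)$ is a column of $\cL$, or $W_a$ involves some $\eta\p_j$ and is $O(\eta)$. Conversely, the column $Ee_j$ equals $\cL N^{\mathsf T}e_j$ or $\eta Oe_j$. So $Ee_j=V_j(0)$ for a field $V_j=\sum_a\lambda_j^aW_a$ with bounded constant coefficients.

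For $\xi$ in a small ball $\overline B_{r_0}$, let $\Phi_\xi$ be the time one flow of $\sum_j\xi^jV_j$. We set
$$\Psi(\xi)=\Phi_\xi(0),\qquad F(\xi)=d\Phi_\xi|_0,\qquad U_a(\xi)=E^{-1}F(\xi)^{-1}W_a(\Psi(\xi)).$$
The maps $\Psi$ and $F^{\pm1}$ are smoothly bounded. Since $F^{-1}W_a(\Psi)=(\Phi_\xi^*W_a)(0)$, the Lie derivative formula and \eqref{struct} give
$$\frac{d}{d\tau}U_a(\tau\xi)=\sum_{j,b,e}\xi^j\lambda_j^b\,c_{ba}^e(\Psi(\tau\xi))\,U_e(\tau\xi),\qquad0\le\tau\le1 .$$
This linear system has smoothly bounded coefficients, and its initial values are bounded and independent of $\xi$. Hence the $U_a$ are smoothly bounded. By variation of constants,
$$\p_j\Psi(\xi)=F(\xi)\int_0^1F(\tau\xi)^{-1}V_j(\Psi(\tau\xi))\,d\tau=F(\xi)E\,\Gamma(\xi)e_j,$$
where $\Gamma(\xi)e_j:=\sum_a\lambda_j^a\int_0^1U_a(\tau\xi)\,d\tau$. The map $\Gamma$ is smoothly bounded and $\Gamma(0)=\operatorname{Id}$. After decreasing $r_0$, also $\Gamma^{-1}$ is smoothly bounded. We take $G=FO$.

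All the fields $\Psi^*W_a=\Gamma^{-1}U_a$ are now smoothly bounded, and the matrix in (1) is $E^{-1}\cL=\diag(\sigma_j/D_j)N$. This proves (1). Claim (2) follows from \eqref{taylor} and
$$Z_i-\widehat P_i=\sum_j\eta^{-1}\big((X_i^\ell-P_i^\ell)^j\circ\Psi\big)\,\Psi^*(\eta\p_j).$$
Finally, $\|d\Psi^{-1}\|\lesssim1/D_M$. So a segment from $0$ of length less than $cD_Mh$ lifts to a curve from $0$ of length less than $h$, which proves (3).
\end{proof}

For $d\in\{M-1,M\}$, let $\cK_d$ be the set of all smooth systems on $\overline B_{r_0}$ that obey the bounds of Lemma \ref{chart}(1) and for which the first $d$ rows of the matrix described there are orthonormal. By the Arzel\`a--Ascoli Theorem, $\cK_d$ is compact in $C^\infty$.

\begin{lem}\label{krener}
There are constants $\ve_0,c_0>0$ with the following property. Let $Z$ be a system within $C^s$ distance $\ve_0$ of $\cK_d$. Then there is a family $\Theta_t$, with $t\in\bR^d$ and $|t|\le c_0$, of compositions of at most $2M-1$ flows of the $Z_i$, of total duration at most $1$, such that:
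\begin{enumerate}[label={\rm(\arabic*)},leftmargin=22pt]
\item the trajectories of the points of $B_{c_0}$ stay in $B_{r_0/2}$, the map $(t,\xi)\mapsto\Theta_t(\xi)$ is bounded in $C^s$, and $\Theta_0=\operatorname{Id}$;
\item the first $d$ components of $t\mapsto\Theta_t(0)$ have Jacobian determinant at least $c_0$ in modulus at $t=0$.
\end{enumerate}
\end{lem}

\begin{proof}
First fix $\widehat P\in\cK_d$, and let $\pi_d$ be the projection on the first $d$ coordinates. Choose $\delta>0$ so small that, for each composition $\varphi$ of at most $M$ flows of total duration less than $\delta$, the vectors $\pi_d(\varphi^*\widehat P_I)(0)$, $|I|\le L$, span $\bR^d$. Consider the compositions
$$\varphi_\tau=\Phi^{\widehat P_{i_n}}_{\tau_n}\circ\dots\circ\Phi^{\widehat P_{i_1}}_{\tau_1}$$
for which $\tau\mapsto\varphi_\tau(0)$ is an immersion at some $\tau^o$ with $\sum|\tau^o_j|<\delta$. Take one with $n$ maximal, so that $n\le M$.

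Every $\widehat P_i$ is tangent to the image of a small neighbourhood of $\tau^o$, for otherwise its flow could be appended. Therefore all brackets are tangent to this submanifold. It follows that the differential of $t\mapsto\varphi_{\tau^o}^{-1}\circ\varphi_{\tau^o+t}(0)$ at $0$ has all the vectors $(\varphi_{\tau^o}^*\widehat P_I)(0)$ in its range. Keeping $d$ suitable components of $t$ and setting the others equal to $0$, we get a family $\Theta_t=\varphi_{\tau^o}^{-1}\circ\varphi_{\tau^o+t}$ whose Jacobian determinant in (2) is non-zero. The two middle flows merge, so that there are at most $2n-1$ flows. If $\delta$ is small, the conditions on duration and trajectories hold.

With indices and times fixed, the Jacobian determinant is a continuous function of the system in the $C^1$ topology. So the same choice works on a neighbourhood of $\widehat P$. Finitely many such neighbourhoods cover $\cK_d$, and the claim follows.
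\end{proof}

\subsection{Three lemmas on an almost invariant hypersurface}\label{hyper}
In this subsection $Z$ is within $C^s$ distance $\ve_0$ of $\cK_{M-1}$, and $\Theta_t$ is given by Lemma \ref{krener}. We write points as $(x,z)\in\bR^{M-1}\times\bR$ and put $\pi(x,z)=x$.

The map $\Xi(t,\zeta)=\Theta_t(0,\zeta)$ has Jacobian determinant at least $c_0$ in modulus at the origin. So it is a diffeomorphism on a set $\cQ=\{|t|<r_1,\ |\zeta|<r_1\}$, bounded in $C^s$ together with its inverse, for a constant $r_1>0$. We regard $(t,\zeta)$ as coordinates. By Lemma \ref{krener}(2), near $0$ the hypersurface $\{\zeta=0\}$ is a graph $z=g(x)$, with $g(0)=0$ and $g$ bounded in $C^s$. Let
$$u(x,z)=z-g(x).$$
Since $u$ is Lipschitz and vanishes where $\zeta=0$, we have $|u|\lesssim|\zeta|$ near $0$.

Fix a sufficiently small constant $r\in(0,1)$, and put
$$\Omega=\{|x|<r\},\qquad\Sigma=\{(x,g(x)):x\in\Omega\}.$$
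In particular, all $Z$-paths of duration at most $r$ starting on $\Sigma$ stay in $\Xi(\frac12\cQ)$ and in the region where $|u|\lesssim|\zeta|$. Let $H_\infty$ be the supremum of $|u|$ along these paths, and $H_1$ the supremum along those that consist of one arc. Both numbers are bounded.

\begin{lem}\label{slab}
Each point of $B_{cH_1}$ is reached from $0$ by a $Z$-path with at most $8M$ arcs and duration at most $6$. Each point of $B_{cH_\infty}$ is reached from $0$ by a $Z$-path of duration at most $6$.
\end{lem}

\begin{proof}
Let $H$ be $H_1$ or $H_\infty$, and assume $H>0$. Choose a path $\gamma$ of the corresponding kind, starting at $\Theta_{t^o}(0)\in\Sigma$ and ending at a level $\zeta=h$ with $|h|\gtrsim H$. We may suppose $h>0$. The path meets all levels in $[0,h]$, and $\Theta_{t'}\circ\Theta_t^{-1}$ takes $\Xi(t,\zeta)$ to $\Xi(t',\zeta)$. So every point of the slab $\Xi(\{|t|<r_1\}\times[0,h])$ is reached from $0$ by applying $\Theta_{t^o}$, an initial part of $\gamma$, and then some $\Theta_{t'}\circ\Theta_t^{-1}$.

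The slab contains a ball of radius $ch$ centred at a point of $\gamma$ of level $h/2$. This centre is $\varphi(0)$, where $\varphi$ is $\Theta_{t^o}$ followed by the flows of an initial part of $\gamma$. The map $\varphi$ is defined on a ball of fixed radius and has bounded Lipschitz constant. Hence $\varphi(\xi)$ lies in the slab for $|\xi|\le c'h$, and we reach $\xi$ by going to $\varphi(\xi)$ and applying $\varphi^{-1}$. The total duration is at most $6$. If $\gamma$ is one arc, we have used at most $4(2M-1)+2\le8M$ arcs.
\end{proof}

We now show that, when $H_1$ or $H_\infty$ is small, the components of the brackets across $\Sigma$ are small in a weak sense. For $|I|\le\mu$, we define the following functions of $x$ by evaluation at $(x,g(x))$:
$$S_I=\pi Z_I,\qquad n_I=Z_Iu,\qquad q_I=\p_z(Z_Iu).$$
The vector field $S_I$ is bounded in $C^{s-|I|+1}$. The function $n_I$ is bounded in $C^{\min\{s-1,\,s-|I|+1\}}$, and hence in $C^k$. Since $du$ does not depend on $z$, we have $q_I=du(\p_zZ_I)$, so that $q_I$ is bounded in $C^{s-|I|}$.

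For any $C^1$ function $f(x,z)$, on the graph one has
$$Z_If=S_I\big(f(x,g(x))\big)+n_I\,\p_zf .$$
Applied to $Z_{(i,J)}u=Z_i(Z_Ju)-Z_J(Z_iu)$, this gives
$$n_{(i,J)}=S_in_J-S_Jn_i+n_iq_J-n_Jq_i .$$
With the notation $S^*\phi=-\operatorname{div}(\phi S)$, we obtain, for test functions $\phi$ on $\Omega$ and $|J|<\mu$,
\begin{equation}\label{rec}
\int\phi\,n_{(i,J)}=\int n_J\,(S_i^*\phi-q_i\phi)-\int n_i\,(S_J^*\phi-q_J\phi).
\end{equation}
From now on, $(H,m)$ stands for either of the two pairs
\begin{equation}\label{pairs}
(H_1,\ \mu),\qquad(H_\infty,\ \mu-1).
\end{equation}

\begin{lem}\label{weak}
For $|I|\le\mu$ and $\phi\in C_c^m(\Omega)$, one has $\big|\int\phi\,n_I\big|\lesssim H\|\phi\|_{W^{m,1}}$.
\end{lem}

\begin{proof}
We say that $n_I$ has {\it order $j$} if $|\int\phi\,n_I|\lesssim H\|\phi\|_{W^{j,1}}$ for all $\phi\in C_c^\infty(\Omega)$. By density, the inequality then holds on $C_c^j(\Omega)$.

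\smallskip
{\it Step 1: integrals along paths.} For a path $\bar\gamma$ of the system $S=(S_1,\dots,S_p)$, let $\int_{\bar\gamma}n$ be the sum over its arcs of the time integrals of $\pm n_i$, the index and the sign being those of the arc. Suppose that $\bar\gamma$ starts in $\Omega$, has duration at most $r$ and, if $H=H_1$, has one arc. We claim that
\begin{equation}\label{line}
\Big|\int_{\bar\gamma}n\Big|\lesssim H .
\end{equation}
Let $\gamma$ be the $Z$-path with the same indices, signs and times, starting at the point of $\Sigma$ above the initial point of $\bar\gamma$. It stays within vertical distance $H$ of the graph. So $\pi\gamma$ solves the equation of $\bar\gamma$ up to an error $O(H)$, and Gronwall's Lemma gives $|\pi\gamma-\bar\gamma|\lesssim H$. The functions $Z_iu$ are bounded in $C^1$, because $s\ge2$. Therefore $\int_{\bar\gamma}n$ differs by $O(H)$ from the increment of $u$ along $\gamma$, which is at most $H$ in modulus. This proves \eqref{line}.

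\smallskip
{\it Step 2: the $n_i$ have order $1$.} Let
$$w_i(x)=-\frac1r\int_0^r\int_0^{\tau'}n_i\big(\Phi^{S_i}_\tau(x)\big)\,d\tau\,d\tau'.$$
Differentiation along the flow gives $S_iw_i=n_i-\frac1r\int_0^rn_i\circ\Phi_\tau^{S_i}\,d\tau$. By \eqref{line}, both $w_i$ and $n_i-S_iw_i$ are $O(H)$. An integration by parts concludes the step.

\smallskip
{\it Step 3: if $H=H_\infty$, the $n_{(i,j)}$ have order $1$ as well.} Here we can replace all the $w_i$ by one function, using the standard construction of subsolutions of Hamilton--Jacobi equations. Let $\bar\gamma$ be any $S$-path contained in $\Omega$, and denote its duration by $|\bar\gamma|$. Cutting it into pieces and using \eqref{line}, we get $|\int_{\bar\gamma}n|\le\Lambda H(1+|\bar\gamma|)$ for a constant $\Lambda$. Put
$$w(x)=\sup\Big\{\int_{\bar\gamma}n-\Lambda H|\bar\gamma|\ :\ \bar\gamma\subset\Omega\ \text{ ends at }x\Big\}.$$
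Then $0\le w\le\Lambda H$. The function $w$ is lower semicontinuous, and hence measurable, because paths depend continuously on their endpoints. Appending an arc of $S_i$, or its reverse, shows that
$$\Big|w\big(\Phi^{S_i}_\tau(x)\big)-w(x)-\int_0^\tau n_i\big(\Phi^{S_i}_{\tau'}(x)\big)\,d\tau'\Big|\le\Lambda H|\tau|$$
as long as the arc is in $\Omega$. Multiply by $\psi\in C_c^1(\Omega)$, integrate, divide by $\tau$ and let $\tau\to0$. This yields
$$\Big|\int\psi\,n_i-\int w\,S_i^*\psi\Big|\le\Lambda H\|\psi\|_{L^1}.$$
We use this in \eqref{rec} with $J=(j)$. The terms containing $q_i$ and $q_j$ are controlled by Step 2, as these functions are bounded in $C^1$. We get
$$\int\phi\,n_{(i,j)}=\int w\,(S_j^*S_i^*-S_i^*S_j^*)\phi+O\big(H\|\phi\|_{W^{1,1}}\big).$$
The operator in brackets is $[S_i,S_j]^*$. It has first order and bounded coefficients, since the $S_i$ are bounded in $C^2$. So $n_{(i,j)}$ has order $1$.

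\smallskip
{\it Step 4: induction.} Suppose that $|J|<\mu$ and that $n_J$ has order $j$, with $1\le j\le s-1$. Since $S_i$ is bounded in $C^s$ and $q_i$ in $C^{s-1}$, the first integral on the right of \eqref{rec} is $O(H\|\phi\|_{W^{j+1,1}})$. Since $|J|\le s-1$, the field $S_J$ is bounded in $C^2$ and $q_J$ in $C^1$. By Step 2, the second integral is $O(H\|\phi\|_{W^{2,1}})$. So $n_{(i,J)}$ has order $j+1$. Starting from Step 2 or from Step 3, we find that $n_I$ has order $|I|$ if $H=H_1$, and order $\max\{1,|I|-1\}$ if $H=H_\infty$.
\end{proof}

\begin{lem}\label{interp}
Let $\beta=\min\{1,\frac{2k}{k+m}\}$. For $|I|\le\mu$ and $\phi\in C_c^k(\frac12\Omega)$,
$$|n_I(0)|\lesssim H^{\frac{k}{k+m}},\qquad\Big|\int\phi\,n_I\Big|\lesssim H^\beta\|\phi\|_{C^k}.$$
\end{lem}

\begin{proof}
Fix an even smooth kernel, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Let $\Pi$ be the convolution with this kernel at scale $\delta<r/8$. Then $(1-\Pi)f=O(\delta^k\|f\|_{C^k})$. We take $\delta=cH^{1/(k+m)}$, or let $\delta\to0$ if $H=0$. By Lemma \ref{weak},
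$$|n_I(0)|\le|(1-\Pi)n_I(0)|+|\Pi n_I(0)|\lesssim\delta^k+H\delta^{-m},$$
which gives the first inequality.

If $k\ge m$, the second inequality is contained in Lemma \ref{weak}. If $k<m$, we use the symmetry of $\Pi$ to write
$$\int\phi\,n_I=\int(1-\Pi)\phi\cdot(1-\Pi)n_I+\int(2\Pi-\Pi^2)\phi\cdot n_I .$$
As $\|(2\Pi-\Pi^2)\phi\|_{C^m}\lesssim\delta^{k-m}\|\phi\|_{C^k}$, the right-hand side is at most a constant times $(\delta^{2k}+H\delta^{k-m})\|\phi\|_{C^k}$. This gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $(A,m)$ be either $(8M,\mu)$ or $(\infty,\mu-1)$, and let $H$ be the number paired with $m$ in \eqref{pairs}. Note that $k+m$ is $s+1$ in the first case and $s$ in the second. We put
$$\omega=\min\big\{C_0T^m,\ C_0^{\frac{k+m}{2k}}\big\}$$
if (U) holds. If we only know that $|\Delta(y)|\ge C_0$, we define $\omega$ with $k$ in place of $2k$.

\begin{prop}\label{step}
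There is a number $\ell$, depending on $y$, with $c\min\{T,C_0^{1/k}\}\le\ell\le T/12$, such that each point at distance less than $c\,\ell^{\mu-m}\omega$ from $y$ is reached from $y$ by an $X$-path with at most $A$ arcs and duration at most $6\ell$.
\end{prop}

\begin{proof}
{\it Choice of the scale.} We use Lemma \ref{chart} with $\eta=K\ell^s$. The constant $K\ge1$ is chosen so large that $\|Z_i-\widehat P_i\|_{C^s}\le\ve_0$. Let $\ell_*=T/(12K)$, so that $\eta\le1$ for $\ell\le\ell_*$.

If $\sigma_{M-1}\ge\eta$ at $\ell_*$, we take $\ell=\ell_*$. Otherwise we note that $\sigma_{M-1}>\eta$ for small $\ell$, by \eqref{sigma}. By continuity we can then choose $\ell<\ell_*$ with $\sigma_{M-1}=\eta$, and \eqref{sigma} gives $\ell^k\gtrsim C_0$. So one of the following holds:
\begin{enumerate}[label=(\roman*),leftmargin=28pt]
\item $\ell=\ell_*$ and $\sigma_M\ge\eta$;
\item $\ell=\ell_*$ and $\sigma_M<\eta\le\sigma_{M-1}$;
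\item $\ell<\ell_*$ and $\sigma_M\le\eta=\sigma_{M-1}$.
\end{enumerate}
The map $\ell\Psi$ takes $Z$-paths to $X$-paths with the same number of arcs, and it multiplies durations by $\ell$.

In case (i) we have $\widehat P\in\cK_M$. By Lemma \ref{krener} and the Inverse Function Theorem, the points $\Theta_t(0)$ cover a ball $B_c$. By Lemma \ref{chart}(3) and \eqref{sigma}, we reach a ball of radius
$$c\,\ell\sigma_M\gtrsim C_0\ell^\mu\gtrsim\ell^{\mu-m}\omega,$$
as required.

In cases (ii) and (iii) we have $\widehat P\in\cK_{M-1}$ and $D_M=\eta$, so that \S\ref{hyper} applies. By Lemmas \ref{slab} and \ref{chart}(3), we reach a ball of radius
$$c\,\ell\eta H\gtrsim\ell^{\mu-m}\rho,\qquad\text{where}\quad\rho:=\ell^{k+m}H .$$
It remains to prove that $\rho\gtrsim\omega$.

\smallskip
{\it The determinant on $\Sigma$.} By \eqref{taylor},
\begin{equation}\label{v}
v_j:=G^{-1}\,Y_j(\ell\Psi)=\ell^{1-|I_j|}\,D\,\Gamma\,Z_{I_j}.
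\end{equation}
The first expression shows that the $v_j$ are bounded in $C^k$. The matrix $(v_1,\dots,v_M)$ has determinant $\widehat\Delta=\Delta(\ell\Psi)/\det G$. Let $b_1,\dots,b_M$ be the cofactors of its last row, so that $\widehat\Delta\,e_M=\sum_jb_jv_j$. Multiplying by $\eta\,\Gamma^{-1}D^{-1}$ and applying $du$, we obtain on $\Sigma$
\begin{equation}\label{cramer}
\widehat\Delta\;du(\Gamma^{-1}e_M)=\sum_j\eta\,\ell^{1-|I_j|}\,b_j\,n_{I_j},\qquad\text{with}\quad\eta\,\ell^{1-|I_j|}\le K\ell^k .
\end{equation}
Since $\Gamma(0)=\operatorname{Id}$ and $du(e_M)=1$, we have $du(\Gamma^{-1}e_M)\ge\frac12$ on $\Sigma$, provided that the constant $r$ was chosen small enough.

Evaluation of \eqref{cramer} at the origin and Lemma \ref{interp} give
$$C_0\lesssim\ell^kH^{\frac k{k+m}}=\rho^{\frac{k}{k+m}}.$$
This proves the proposition under the pointwise hypothesis.

Assume now (U). Then the left-hand side of \eqref{cramer} has constant sign and modulus $\gtrsim C_0$. Integrating against a fixed smooth function $\chi\ge0$, with integral $1$ and support in $\frac12\Omega$, we get
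\begin{equation}\label{avg}
C_0\lesssim\ell^k\sum_j\Big|\int\chi\,b_j\,n_{I_j}\Big| .
\end{equation}

In case (iii), $D_{M-1}=\eta$. The second expression in \eqref{v} shows that row $M-1$ of the matrix $(v_1,\dots,v_M)$ is $O(\ell^k)$ in $C^k$. Each $b_j$ is a minor containing this row, so that $\|b_j\|_{C^k}\lesssim\ell^k$. By \eqref{avg} and Lemma \ref{interp},
$$C_0\lesssim\ell^{2k}H^\beta .$$

In case (ii), we use that $Y_j(\ell\,\cdot)$ differs from its Taylor polynomial of degree $k-1$ by $O(\ell^k)$ in $C^k(B_1)$. By the first expression in \eqref{v}, $b_j=b_j'+b_j''$, where $b_j'$ is smoothly bounded and $\|b_j''\|_{C^k}\lesssim\ell^k$. The restriction of $b_j'$ to $\Sigma$ is bounded in $C^s$, and hence in $C^m$. Applying Lemma \ref{weak} to $\chi b_j'$ and Lemma \ref{interp} to $\chi b_j''$, we find
$$C_0\lesssim\ell^kH+\ell^{2k}H^\beta .$$

In case (ii), $\ell^kH=\ell^{-m}\rho\asymp T^{-m}\rho$. In both cases $\ell^{2k}H^\beta\le\rho^\beta$, because $\beta(k+m)\le2k$. Therefore $C_0\lesssim T^{-m}\rho+\rho^\beta$, that is,
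$$\rho\gtrsim\min\{C_0T^m,\ C_0^{1/\beta}\}\ge\omega .$$
For the last inequality when $\beta=1$, note that $C_0\ge C_0T^m$.
\end{proof}

We can now conclude. Proposition \ref{step} with $m=\mu$ and $y=0$ gives \eqref{arcs} and its pointwise version.

For \eqref{time}, take $m=\mu-1$ and a point $x$ with $|x|\le c'T\omega$, where $c'$ is a small constant. Since $T\omega\le C_0\lesssim1$, the segment $[0,x]$ is in $B_1$. Under (P), the function $\Delta$ is bounded in $C^1$, so that $|\Delta|\ge C_0/2$ on the segment. Thus the proposition applies at all points $y$ of the segment, at worst with another constant $c$.

We start from $y=0$. If $|x-y|<c\,\ell(y)\omega$, we go to $x$ in time at most $6\ell(y)\le T/2$. Otherwise we advance along the segment by $c\,\ell(y)\omega/2$ in time at most $6\ell(y)$, and repeat. The process ends because $\ell(y)$ is bounded below. The total duration is at most $12|x|/(c\omega)+T/2$, which is at most $T$ if $c'\le c/24$. Hence $R_\infty(T)\gtrsim T\omega$, which is \eqref{time} or its pointwise version.\qed

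\section{Proof of Theorem \ref{sharp}}\label{s5}

\subsection{Two models}
Each example is determined by two smooth curves $a,b:\bR\to\bR^2$ and has the form
\begin{equation}\label{model}
X_1=\overline X_1,\qquad X_2=\overline X_2+a(\psi),\qquad X_3=\overline X_3+b(\psi),
\end{equation}
where $\psi$ is a linear function with $\overline X_i\psi=1$. We use two models.

In the {\it planar model} the space is $\bR^2$, with coordinates $(x,y)$. We take $\psi=x$ and $\overline X_1=\overline X_2=\overline X_3=\p_x$. To obtain any dimension $M\ge2$ with $p=M+1$, we multiply by $\bR^{M-2}$ and add the new coordinate fields to the system and to the frame.

In the {\it equiregular model} the space is $\bG\times\bR^2$. Here $\bG$ is the free nilpotent group of rank $3$ and step $\mu-1$, in exponential coordinates. The $\overline X_i$ are its left invariant generators, and $\psi$ is the sum of the three coordinates of the first layer. The fields $a(\psi)$ and $b(\psi)$ are tangent to the factor $\bR^2$, whose second coordinate we again call $y$.

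In both models
$$\ad_{X_1}^{\mu-1}X_2=a^{(\mu-1)}(\psi),\qquad\ad_{X_1}^{\mu-1}X_3=b^{(\mu-1)}(\psi).$$
These two brackets form the planar frame. In the equiregular model we complete them with brackets of length less than $\mu$ that project to a graded basis of the Lie algebra of $\bG$. In either case
\begin{equation}\label{det}
|\Delta|\asymp\big|\det\big(a^{(\mu-1)}(\psi),\,b^{(\mu-1)}(\psi)\big)\big| .
\end{equation}
In the equiregular model, the chosen brackets of length at most $j<\mu$ span all brackets of length at most $j$, because the Lie algebra of $\bG$ is free up to that length. So, if $\Delta$ does not vanish, the distribution is equiregular of step exactly $\mu$ and the frame is adapted to its flag.

All the fields below are bounded in $C^s(B_2)$. Multiplying them by a small constant gives \eqref{N}, changes $\Delta$ by a fixed factor and does not increase the radii. We therefore ignore this normalisation.

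\subsection{The examples}
Let $0<\ve\le1$ and $\lambda\ge2$.

\smallskip
{\it Example 1.} Let $a=(\psi^{\mu-1},0)$ and $b=(0,\ve\psi^{\mu-1})$. By \eqref{det}, $|\Delta|\asymp\ve$ everywhere. Along a path from $0$ of duration at most $T$ we have $|\psi|\lesssim T$, and hence $|\dot y|\lesssim\ve T^{\mu-1}$. Therefore
$$R_\infty(T)\lesssim\ve T^\mu .$$

\smallskip
{\it Example 2.} Let
$$a=\lambda^{-s}(\cos\lambda\psi,\ \sin\lambda\psi),\qquad b=\lambda^{-s}(-\sin\lambda\psi,\ \cos\lambda\psi).$$
The vectors $a^{(\mu-1)}$ and $b^{(\mu-1)}$ are orthogonal and have length $\lambda^{-k}$. So $|\Delta|\asymp\lambda^{-2k}$ everywhere. Along every path, $|\dot y|\le\lambda^{-s}$.

Moreover, a single arc of any duration changes $y$ by $O(\lambda^{-s-1})$. In the equiregular model this holds because $\dot\psi=\pm1$. In the planar model, $y$ is constant along $X_1$, and the functions
$$y+\lambda^{-1}\log(1+\lambda^{-s}\cos\lambda x),\qquad y+\lambda^{-1}\log(1-\lambda^{-s}\sin\lambda x)$$
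are constant along $X_2$ and $X_3$, respectively. Therefore
\begin{equation}\label{osc}
R_\infty(T)\le T\lambda^{-s},\qquad R_A(T)\lesssim A\,\lambda^{-s-1}\quad(A<\infty).
\end{equation}

\smallskip
{\it Example 3.} Let $a=(\psi^{\mu-1},0)$ and $b=\big(0,\ \lambda^{-s}\cos(\lambda\psi-(\mu-1)\frac\pi2)\big)$. Then $|\Delta(0)|\asymp\lambda^{-k}$. Only $X_3$ changes $y$, and $X_3\psi=1$. So \eqref{osc} holds again.

\smallskip
We now prove (a). If the minimum in the statement is attained by $C_0T^\mu$, we use Example 1 with $\ve\asymp C_0$. Otherwise we use Example 2 with $\lambda\asymp C_0^{-1/(2k)}$ under (U), and Example 3 with $\lambda\asymp C_0^{-1/k}$ under (P). For (b), we use Example 2 with $s=\mu-1$. Then $k=0$ and $|\Delta|\asymp1$, while $R_\infty(1)\le\lambda^{1-\mu}\to0$ as $\lambda\to\infty$. The last statement of the theorem is given by the equiregular model.\qed

\begin{rem}
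It matters that (U) refers to a single frame. In the planar version of Example 3, add a fourth field, defined as $X_3$ but with the sine in place of the cosine. At every point, one of two frames now has determinant $\gtrsim\lambda^{-k}$ in modulus, and \eqref{osc} still holds. So, if the frame may depend on the point, the optimal exponents are those obtained under (P).
\end{rem}

\section{A corollary}\label{s6}

We finally remove the normalisation \eqref{N}.

\begin{cor}\label{cor}
Let $s\ge\mu\ge2$ and $M\ge2$. Assume that $\|X_i\|_{C^s(B_2)}\le C_1$ for all $i$ and that {\rm(U)} holds. Put
$$Q=\sum_j|I_j|\le M\mu,\qquad\theta=\max\Big\{1,\ \frac{s+1}{2(s-\mu+1)}\Big\}.$$
Then $X$-paths from $0$ with at most $8M$ arcs and duration at most $1/C_1$ reach every point of the ball of radius
$$c\,\big(C_0/C_1^{Q}\big)^{\theta}.$$
The exponent $\theta$ cannot be lowered, even if $8M$ is replaced by any other fixed number of arcs.
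\end{cor}

\begin{proof}
The fields $X_i/C_1$ satisfy \eqref{N}, and their frame has determinant $\Delta/C_1^Q$. We apply \eqref{arcs} with $T=1$, recalling that $C_0/C_1^Q\lesssim1$. The last claim follows from Theorem \ref{sharp}(a).
\end{proof}

For small $C_0$, the radius in \cite[Cor.~5.1]{GSZ} has order $C_0^{\mu+2}\,C_1^{-(\mu+1)\mathbf N}$, where $s=\mu+3$ and $\mathbf N$ grows exponentially with $\mu$. Under the same bounds, Corollary \ref{cor} gives
$$\theta=\max\Big\{1,\ \frac{\mu+4}{8}\Big\},$$
and the exponent of $1/C_1$ is at most $M\mu\theta$. In particular, at this regularity a radius linear in $C_0$ can be guaranteed if and only if $\mu\le4$. As in \cite{GSZ}, a distribution whose brackets span a regular distribution of rank $M$ in a larger manifold is treated by working in coordinates on a leaf.

\begin{rem}
The estimate of \cite{GSZ} concerns the image of one explicit map. Theorem \ref{main} concerns the reachable set, and its constant $c$ is not explicit, since it comes from the Basis Theorem and from compactness. On the other hand, the obstructions of \S\ref{s5} apply to every composition of a bounded number of flows, and so also to that map.
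\end{rem}

\begin{rem}
In \cite[Rem.~5.2]{GSZ}, uniform bounds on the fields and on the determinant are used to keep reachable balls from shrinking along a sequence of distributions. Theorem \ref{main} shows that bounds in $C^\mu$ are enough for this. Bounds in $C^{\mu-1}$ are not. Indeed, take the equiregular version of Example 2 with $s=\mu-1$. The fields are bounded in $C^{\mu-1}$ and the determinant is a non-zero constant independent of $\lambda$. Yet, as $\lambda\to\infty$, the fields converge in $C^{\mu-2}$ to the $\overline X_i$, whose orbits have codimension two.
\end{rem}

\end{document}
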